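\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Instance Optimality of Multi-Task Kernel Regression Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Instance Optimality of Multi-Task Kernel Regression}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask when a multi-task kernel regression algorithm that does not know the input distribution can match, for every input distribution, the minimax risk of a learner that knows it. Suppose that the operator-valued kernel splits into blocks of trace at most $d$, possibly a continuum of them. We give an algorithm, based on one convex program, that matches this risk up to a factor $O(\ln(dm))$ from $m$ examples, and up to a constant with $O(m\ln(dm))$ unlabeled inputs. This covers trace-class kernels as well as identity, separable and multiplication kernels with infinite-dimensional outputs. On the last of these, ridge regression can lose a factor $\sqrt m$. For kernels that are only bounded in operator norm, we show that \emph{every} algorithm can lose a factor $\sqrt m$, with any finite number of unlabeled inputs. With $d\ge m$ tasks, order $m\ln d$ inputs are necessary and sufficient for a bounded factor. Every von Neumann algebra of task couplings falls on one of the two sides of this dichotomy.
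\end{abstract}

\section{Introduction}

Learning theory should tell us how small the error can be made from $m$ examples, and by which algorithm. For regression with operator-valued, or multi-task, kernels~\cite{MP}, the classical answer is that of Caponnetto and De Vito~\cite{CDV}. When $K(x,x)$ has bounded trace, ridge regression attains rates governed by the spectrum of the covariance operator, and these rates are optimal for finite-dimensional outputs. Audiffren and Kadri~\cite{AK} pointed out that the kernels used for functional and structured outputs, such as identity and multiplication kernels, have infinite trace. Using stability~\cite{BE}, they obtained generalization bounds from a bound on the operator norm of $K(x,x)$ alone. They left open the problem of optimal rates in this setting.

The problem has since been solved for separable kernels, that is, a scalar kernel times a fixed operator, where the scalar rates persist~\cite{Li,Meunier} (see also~\cite{MMS}). For general bounded kernels, worst-case upper bounds are available for ridge regression~\cite{PM} and for stochastic gradient descent~\cite{YS}; the latter is of order $m^{-1/2}$ for targets in the unit ball. These bounds do not say what can be achieved for a given kernel and a given input distribution, or \emph{design}.

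Two difficulties appear beyond the separable case. First, the noise can put its energy on different tasks at different inputs. Some inputs then deserve more weight than others, and which ones depends on the design. Second, the design cannot simply be replaced by the sample, because with infinitely many tasks the empirical covariance need not converge in norm (compare~\cite{SSSS}).

In this paper we study optimality in a strong sense. One algorithm must compete, on every design, with the best estimator built for that design. Our contributions are the following. \textbf{1)} We construct such an algorithm, up to a logarithmic factor, for all kernels that split into trace-class blocks. These include the kernels of~\cite{CDV,Li,Meunier} and all four examples of~\cite{AK}. Nothing is assumed about the spectrum. \textbf{2)} We show that the hypothesis of~\cite{AK} does not allow such an algorithm. For one bounded kernel, every algorithm has risk of order $m^{-1/2}$ on some design whose minimax risk is $O(1/m)$, whatever the number of unlabeled inputs. \textbf{3)} We deduce that $\Theta(m\ln d)$ inputs replace knowledge of the design when there are $d\ge m$ tasks, and we classify the algebras of task couplings for which adaptation is possible. \textbf{4)} We show that ridge regression misses the optimal risk by a factor $\sqrt m$ for the multiplication kernel, so that a different algorithm is needed in 1).

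Two other lines of work are close to ours. Pathak, Wainwright and Xiao~\cite{PWX} determine the minimax risk for a known law of the observation operator when the noise covariance is dominated by a given matrix. Juditsky and Nemirovski~\cite{JN} obtain near-optimal linear estimators by convex programming, for a fixed finite-dimensional design and an uncertain noise covariance. We borrow from them the idea of optimizing over linear estimators; our problem is to do so without the design. In binary classification, the value of knowing the design was studied in~\cite{BLP,DSS,GPS}, where the gap in sample complexity is at most of the order of the VC dimension.

Section~\ref{sec:not} fixes the model. Section~\ref{sec:up} presents the algorithm and its analysis, and Section~\ref{sec:low} the impossibility result and the classification. Section~\ref{sec:ex} treats examples, and Section~\ref{sec:con} states what remains open.

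\section{Notations, Background and Assumptions}\label{sec:not}

Let $\x$ be a Polish space and let $\y,\F$ be separable real Hilbert spaces. The operator, trace and Hilbert-Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The symbols $\lesssim$ and $\asymp$ hide universal constants. We write the kernel as
$$K(x,x')=A_xA_{x'}^*,\qquad A_x:\F\to\y,$$
where $x\mapsto A_xh$ is measurable for every $h\in\F$. These functions form the reproducing kernel Hilbert space of $K$, and those with $\|h\|\le1$ form its unit ball. The hypothesis of~\cite{AK} is in force throughout.

\begin{hypothesis}\label{H1}
$\|K(x,x)\|\le1$ for all $x\in\x$.
\end{hypothesis}

A design is a probability measure $\mu$ on $\x$, and its covariance is $T=\E A_X^*A_X$ with $X\sim\mu$. Fix $r\in[0,1/2]$, which is the smoothness range of~\cite{CDV}. Let $\mathcal P_r(\mu)$ be the set of laws $P$ of $(X,Y)$ such that $X\sim\mu$ and
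\begin{equation}\label{model}
\E[Y|X]=A_Xh,\qquad h=T^rg,\qquad \|g\|\le1,\qquad \E\big[\|Y-A_Xh\|^2\,\big|\,X\big]\le1 .
\end{equation}
Here $T^0=\Id$. Note that $\E[\|Y\|^2|X]\le2$. The risk of an estimator $\hat f$ is $\mathcal E(\hat f,P)=\E\|\hat f(X)-A_Xh\|^2$, where $X$ is independent of the data. Estimators may be randomized and may output any measurable function.

\begin{definition}
The minimax risk of the design $\mu$ is
$$R_m(\mu)=\inf_{\hat f}\ \sup_{P\in\mathcal P_r(\mu)}\mathcal E(\hat f,P),$$
where $\hat f$ uses $m$ i.i.d.\ examples and may depend on $\mu$. For $N\ge m$, an $(m,N)$-algorithm receives $N$ i.i.d.\ inputs and the labels of the first $m$. It may depend on $K$ and $r$, but not on $\mu$. The price of adaptation of $K$ is
$$\Pi_{m,N}(K)=\inf_{(m,N)\text{-algorithms}}\ \sup_\mu\ \sup_{P\in\mathcal P_r(\mu)}\frac{\mathcal E(\hat f,P)}{R_m(\mu)+1/m}.$$
\end{definition}

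Supervised learning is the case $N=m$.

\begin{remark}
The term $1/m$ is harmless. Lemma~\ref{lem:vt}, with $M$ of rank one, gives $R_m(\mu)\ge1/(2\pi^2m)$ as soon as $m\|T\|^{1+2r}\ge1$. All our lower bounds use noise of norm at most $1$, so the results also hold if~\eqref{model} is restricted to such noise.
\end{remark}

The positive result requires the tasks to split into blocks. The number of blocks is not restricted.

\begin{hypothesis}\label{H2}
There are a Polish probability space $(I,\nu)$, separable Hilbert spaces $\y_0,\F_0$ and a number $d\ge1$ such that $\y=L^2(\nu;\y_0)$, $\F=L^2(\nu;\F_0)$ and
$$(A_xh)(t)=A_{x,t}h(t),\qquad \|A_{x,t}\|\le1,\qquad \|A_{x,t}\|_2^2\le d,$$
where $A_{x,t}:\F_0\to\y_0$ is jointly measurable in $(x,t)$.
\end{hypothesis}

Under this hypothesis $T$ acts on block $t$ as $T_t=\E A_{X,t}^*A_{X,t}$. We will apply the following inequality within a block.

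\begin{lemma}\label{lem:bern}
Let $Z,Z_1,\dots,Z_\ell$ be i.i.d.\ Hilbert-Schmidt operators with $\|Z\|\le a$, $\max(\|\E Z^*Z\|,\|\E ZZ^*\|)\le\sigma^2$ and $\E\|Z\|_2^2\le k\sigma^2$. Then, for $u\ge3$,
$$\P\Big(\Big\|\frac1\ell\sum_iZ_i-\E Z\Big\|>\sqrt{\frac{2\sigma^2u}{\ell}}+\frac{2au}{3\ell}\Big)\le2ke^{-u/2}.$$
\end{lemma}
\bpf
For matrices, this is Theorem~4 of~\cite{HKZ} applied to the self-adjoint dilations of $Z_i-\E Z$, together with $u/(e^u-u-1)\le e^{-u/2}$. In general, compress to increasing finite-dimensional subspaces. The assumptions are preserved and the norms increase to their limit.
\epf

\section{Instance Optimality of Multi-Task Kernel Regression}\label{sec:up}

The algorithm gives each input a budget $c_i$, shared by all blocks, that limits the influence of its label. Each block then uses a nearly least biased linear estimator within these budgets. With infinitely many blocks, the sample can always be atypical for some of them, and serving all blocks would make the budgets too large. A pilot sample of labels decides which blocks may be dropped.

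Assume Hypothesis~\ref{H2}, let $N\ge m\ge2$, and set
$$n=\lfloor m/2\rfloor,\quad \ell=N-n,\quad L=12\ln(dm),\quad \Lambda=1+\frac{mL}{N},\quad \lambda=\frac{80\Lambda}{m}.$$
If $\lambda>1$, the algorithm outputs $0$. Otherwise it proceeds as follows.
\\[0.2cm]
\textbf{Splitting.} Set aside $n$ labeled examples $(x_i',y_i')$ as the pilot sample, and let $e(t)=\frac1n\sum_i\|y_i'(t)\|^2$. List the other inputs in random order as $x_1,\dots,x_\ell$. Let $J$ be the set of positions of the labeled ones, after forgetting one label if $m$ is odd, so that $|J|=n$.
\\[0.2cm]
\textbf{Budgets.} Let $S_t=\lambda\Id+\frac1\ell\sum_iA_{x_i,t}^*A_{x_i,t}$. For $c\in[0,3m]^\ell$, define
\begin{equation}\label{gamma}
\gamma_t(c)=\inf_{\|B_i\|\le c_i}\Big\|\Big(S_t^{1/2}-\frac1\ell\sum_{i=1}^\ell B_iA_{x_i,t}\Big)S_t^r\Big\|,
\end{equation}
where $B_i:\y_0\to\F_0$. Let $(\hat\beta,\hat c)$ minimize, over $[0,\infty)\times[0,3m]^\ell$,
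\begin{equation}\label{psi}
\Psi(\beta,c)=\beta^2+\frac1{n\ell}\sum_{i=1}^\ell c_i^2+m^3\int e(t)\big(\gamma_t(c)-\beta\big)_+\,d\nu(t).
\end{equation}
\textbf{Output.} Block $t$ is \emph{kept} if $\gamma_t(\hat c)<\hat\beta+1/m$. In that case choose $\hat B_{i,t}$ with $\|\hat B_{i,t}\|\le\hat c_i$ for which the norm in~\eqref{gamma} is less than $\hat\beta+1/m$, and set
$$\hat h(t)=S_t^{-1/2}\,\frac1n\sum_{i\in J}\hat B_{i,t}\,y_i(t).$$
Set $\hat h(t)=0$ on the other blocks, and output $\hat f(x)=A_x\hat h$.
\\[0.2cm]
The function $\gamma_t$ is convex, continuous and at most $2$. Hence $\Psi$ is strongly convex and has a unique minimizer. Since $A_{x,t}$ is compact, one may restrict~\eqref{gamma} to $B_i=c_iB_i'$ with $B'_i$ in a fixed countable, strongly dense set of contractions. Taking the first admissible tuple makes all choices measurable. They depend only on the pilot sample and on $x_1,\dots,x_\ell$.

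\begin{theorem}\label{thm:up}
Under Hypothesis~\ref{H2}, for every design $\mu$ and every $P\in\mathcal P_r(\mu)$, this algorithm satisfies
$$\mathcal E(\hat f,P)\lesssim\Big(1+\frac{m\ln(dm)}{N}\Big)\Big(R_m(\mu)+\frac1m\Big).$$
In particular $\Pi_{m,m}(K)\lesssim\ln(dm)$, and $\Pi_{m,N}(K)\lesssim1$ for $N\ge m\ln(dm)$.
\end{theorem}

We first show that a small minimax risk implies the existence of good budgets. Write $G=T^{1/2+r}$ and $C_x=A_xT^r$. The next lemma is a van Trees inequality~\cite{GL} in which both the prior and the noise are fitted to $M$. It needs only Hypothesis~\ref{H1}.

\begin{lemma}\label{lem:vt}
For every finite-rank operator $M$ on $\F$,
$$\big(\tr(GM)\big)^2\le\pi^2R_m(\mu)\big(\|M\|_1^2+m\,\E\|C_XM\|_1^2\big).$$
\end{lemma}
\bpf
Let $\xi_j$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density is $C^1$ on $\R$ and has Fisher information $\pi^2$. For a finite-rank operator $B\ne0$, diagonalize $\Sigma=(BB^*)^{1/2}/\|B\|_1=\sum_j\sigma_jv_jv_j^*$, and let $\mathcal L(B)$ be the law of $\sum_j\sqrt{\sigma_j}\,\xi_jv_j$. It is centered and supported in the unit ball, and it has a $C^1$ density on the range of $B$. Its score $\zeta$ is centered with covariance $\pi^2\Sigma^{-1}$ on that range, so
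\begin{equation}\label{score}
\E\|B^*\zeta\|^2=\pi^2\tr(\Sigma^{-1}BB^*)=\pi^2\|B\|_1^2.
\end{equation}
Let $\mathcal L(0)$ be the point mass at $0$.

Suppose $M\ne0$ and let $V$ be its range. Draw $g\sim\mathcal L(M)$, and let $y_i=C_{x_i}g+\eta_i$ with $\eta_i\sim\mathcal L(C_{x_i}M)$, the eigenvectors being chosen measurably in $x_i$. For each $g$ this law belongs to $\mathcal P_r(\mu)$. Given the inputs, $(g,y_1,\dots,y_m)$ has a compactly supported $C^1$ density $p$ on $V\times\prod_iC_{x_i}V$. If $\zeta_0$ and $\zeta_i$ are the scores of $g$ and $\eta_i$, then
$$M^*\nabla_g\ln p=M^*\zeta_0-\sum_{i=1}^m(C_{x_i}M)^*\zeta_i .$$
The terms are centered and independent given the inputs. By~\eqref{score}, the second moment of this vector is $\pi^2(\|M\|_1^2+m\E\|C_XM\|_1^2)$.

The map $h\mapsto A_{\cdot}h$ from $\F$ to $L^2(\mu;\y)$ has polar decomposition $WT^{1/2}$. Given an estimator $\hat f$ of finite worst-case risk, put $z=W^*\hat f$. Then $\|z-Gg\|\le\|\hat f-C_{\cdot}g\|_{L^2(\mu;\y)}$. Since $z$ is a function of the data, integration by parts in $g\in V$ gives
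$$\E\langle z-Gg,\,M^*\nabla_g\ln p\rangle=\tr(MG).$$
Apply the Cauchy-Schwarz inequality, bound the Bayes risk by the worst-case risk, and take the infimum over $\hat f$.
\epf

\begin{lemma}\label{lem:or}
Under Hypothesis~\ref{H2}, there are $b\ge0$ and a measurable function $w:\x\to[0,\infty)$, with $b^2+\E w(X)^2/m\le\pi^2R_m(\mu)$, such that the following holds. For almost every $t$ there is a weakly measurable family $B_{x,t}:\y_0\to\F_0$, $x\in\x$, with
$$\|B_{x,t}\|\le w(x),\qquad \big\|\big(T_t^{1/2}-\E B_{X,t}A_{X,t}\big)T_t^r\big\|\le b .$$
\end{lemma}
\bpf
Let $\mathcal S_1$ denote the trace class between the relevant spaces. It is separable and its dual consists of the bounded operators. Thus for $p\in\{1,2\}$ the dual of $L^p(\mathcal S_1)$ consists of the weakly measurable operator fields whose norm is in $L^{p'}$, where $1/p+1/p'=1$~\cite[Chapter~2]{Pisier}.

By Lemma~\ref{lem:vt}, the functional $(M,\sqrt m\,C_{\cdot}M)\mapsto\tr(GM)$ has norm at most $\pi\sqrt{R_m(\mu)}$ on a subspace of $\mathcal S_1\oplus_2L^2(\mu;\mathcal S_1)$. A Hahn-Banach extension gives operators $D$ and $B_x$ with
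$$\tr(GM)=\tr(DM)+\E\tr(B_XC_XM),\qquad \|D\|^2+\frac{\E\|B_X\|^2}{m}\le\pi^2R_m(\mu).$$
Put $b=\|D\|$ and $w(x)=\|B_x\|$. For every finite-rank $M$,
\begin{equation}\label{dual}
|\tr(GM)|\le b\|M\|_1+\E\, w(X)\|C_XM\|_1 .
\end{equation}

We now localize~\eqref{dual}. Let $G_t=T_t^{1/2+r}$ and $C_{x,t}=A_{x,t}T_t^r$, and fix a finite-rank $M_0$ on $\F_0$. For $E\subset I$ with $\nu(E)>0$, the map $\iota u=\nu(E)^{-1/2}\one_Eu$ is an isometry from $\F_0$ to $\F$. Take $M=\iota M_0\iota^*$ and write $[\,\cdot\,]_E$ for the $\nu$-average over $s\in E$. Then $\|M\|_1=\|M_0\|_1$ and
$$\tr(GM)=[\tr(G_sM_0)]_E,\qquad \|C_xM\|_1=\tr\big([M_0^*C_{x,s}^*C_{x,s}M_0]_E^{1/2}\big).$$
Let $E$ be the cell containing $t$ in a refining sequence of finite partitions that generates the Borel sets of $I$. The averages are bounded martingales with values in finite-dimensional spaces. By Fubini's theorem, for almost every $t$ they converge to their values at $s=t$ for $\mu$-almost every $x$. Dominated convergence yields
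$$|\tr(G_tM_0)|\le b\|M_0\|_1+\E\, w(X)\|C_{X,t}M_0\|_1 .$$
By separability, for almost every $t$ this holds for all finite-rank $M_0$ at once. For such $t$, apply the Hahn-Banach theorem again, now on $\mathcal S_1\times L^1(w\mu;\mathcal S_1)$ with the seminorm on the right-hand side. It gives $G_t=D_t+\E B_{X,t}C_{X,t}$ with $\|D_t\|\le b$ and $\|B_{x,t}\|\le w(x)$.
\epf

The operators $B_{x,t}$ are used below only to bound probabilities and expectations for a fixed $t$, so their measurability in $t$ is not needed.

\medskip
{\noindent{\sc Proof of Theorem~\ref{thm:up}} : }
Let $\rho=R_m(\mu)+1/m\le3/2$ and $\ep^2=\Lambda\rho$. We must show that the risk is $\lesssim\ep^2$. We have
$$1/m\le\rho\le\ep^2,\qquad 1/m\le\lambda\le80\ep^2,\qquad \ell\ge N/2,\qquad \ell\lambda\ge40L,\qquad n\ge m/3 .$$
If $\lambda>1$, the risk is at most $1<80\ep^2$. Assume $\lambda\le1$ and put $U_t=(T_t+\lambda\Id)^{1/2}$.
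\\[0.2cm]
\emph{Step 1: truncation.} Let $\tau=m\sqrt{\rho/\Lambda}=m\ep/\Lambda$, so that $\tau^2\le3m^2/2$. Let $\bar w(x)$ and $\bar B_{x,t}$ be $w(x)$ and $B_{x,t}$ multiplied by $\one\{w(x)\le\tau\}$, and let $Q_t=\E\bar B_{X,t}A_{X,t}$. Since $\E w^2\le\pi^2m\rho$, we have $\E[w\one\{w>\tau\}]\le\pi^2\ep$. Lemma~\ref{lem:or} gives
\begin{equation}\label{bias0}
\|(T_t^{1/2}-Q_t)T_t^r\|\lesssim\ep .
\end{equation}
Let $P_t$ be the spectral projection of $T_t$ on $[0,\lambda]$. By the Cauchy-Schwarz inequality, $\|Q_tP_t\|\le(\lambda\,\E w^2)^{1/2}\le\pi\sqrt{80}\,\ep$. Both $T_t^{1/2}P_t$ and $U_t-T_t^{1/2}$ have norm at most $\sqrt\lambda$, and $\|U_t^{2r}\|\le\sqrt2$. Finally, $(\Id-P_t)U_t^{2r}$ is $T_t^r$ times an operator of norm at most $\sqrt2$. Splitting along $P_t$ and using~\eqref{bias0}, we obtain
\begin{equation}\label{bias1}
\|(U_t-Q_t)U_t^{2r}\|\lesssim\ep .
\end{equation}
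\emph{Step 2: concentration in one block.} Apply Lemma~\ref{lem:bern} to the operator $Z=U_t^{-1}A_{X,t}^*A_{X,t}U_t^{-1}$, with $u=L$, $a=\sigma^2=1/\lambda$ and $k=dm$. These values are admissible because $Z^2\preceq Z/\lambda$, $\E Z\preceq\Id$ and $\tr Z\le d/\lambda\le dm$. As $\ell\lambda\ge40L$,
$$\P\big(\|U_t^{-1}S_tU_t^{-1}-\Id\|>1/4\big)\le2(dm)^{-5}\le m^{-4}.$$
Let $\Omega_t$ be the event that this norm is at most $1/2$. Replacing one input $x_i$ by an independent copy changes the norm by at most $1/(\ell\lambda)\le1/4$. Therefore
\begin{equation}\label{cond}
\P(\Omega_t^c\,|\,x_i)\le m^{-4}\qquad\text{for every }i .
\end{equation}
On $\Omega_t$ we have $U_t^2/2\preceq S_t\preceq2U_t^2$, and the L\"owner-Heinz inequality gives
\begin{equation}\label{LH}
\|S_t^\alpha U_t^{-2\alpha}\|\le\sqrt2,\qquad \|S_t^{-\alpha}U_t^{2\alpha}\|\le\sqrt2\qquad(0\le\alpha\le1/2).
\end{equation}
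Next let $\Delta_t=\frac1\ell\sum_i\bar B_{x_i,t}A_{x_i,t}-Q_t$. Lemma~\ref{lem:bern} with $u=L$, $a=\tau$, $\sigma^2=\pi^2m\rho$ and $k=d$ shows that $\P(\|\Delta_t\|>8\ep)\le m^{-4}$.
\\[0.2cm]
\emph{Step 3: the value of the program.} Let $c_i^\circ=2\bar w(x_i)\le3m$. On $\Omega_t$, the operators $B_i=S_t^{1/2}U_t^{-1}\bar B_{x_i,t}$ satisfy $\|B_i\|\le c_i^\circ$, and
$$\Big(S_t^{1/2}-\frac1\ell\sum_iB_iA_{x_i,t}\Big)S_t^r=\big(S_t^{1/2}U_t^{-1}\big)\,(U_t-Q_t-\Delta_t)U_t^{2r}\,\big(U_t^{-2r}S_t^r\big).$$
By~\eqref{bias1} and Step~2, there is a universal $C_1$ with $\P(\gamma_t(c^\circ)>C_1\ep)\le2m^{-4}$ for almost every $t$. The function $e$ is independent of the $x_i$, and $\E\int e\,d\nu\le2$. Since $\gamma_t\le2$, the minimum $\hat\Psi=\Psi(\hat\beta,\hat c)$ satisfies
\begin{equation}\label{value}
\E\hat\Psi\le\E\Psi(C_1\ep,c^\circ)\le C_1^2\ep^2+\frac{4\pi^2m\rho}{n}+\frac8m\lesssim\ep^2 .
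\end{equation}

The risk equals $\E\int\delta(t)\,d\nu(t)$, where $\delta(t)=\|T_t^{1/2}(\hat h(t)-h(t))\|^2$. We split this integral into three parts. Let $s(x,t)=\E[\|Y(t)\|^2|X=x]$, so that $\int s(x,t)\,d\nu(t)\le2$. For the analysis, give every $x_i$ a label $y_i$. The set $J$ is then a uniform $n$-subset, independent of all examples.
\\[0.2cm]
\emph{Step 4: kept blocks for which $\Omega_t$ holds.} Condition on the pilot sample and on $x_1,\dots,x_\ell$. The vectors $z_i=\hat B_{i,t}y_i(t)$ are independent, with means $\hat B_{i,t}A_{x_i,t}h(t)$. The variance of $\frac1n\sum_{i\in J}z_i$ is at most $(\frac1{n\ell}+\frac1{\ell^2})\sum_i\E\|z_i\|^2$, where the first term comes from sampling $J$ and the second from the labels. By~\eqref{LH}, $\|S_t^{-r}h(t)\|\le\sqrt2\|g(t)\|$. Since $T_t\preceq2S_t$, the conditional mean of $\delta(t)$ is at most
$$4(\hat\beta+1/m)^2\|g(t)\|^2+\frac4{n\ell}\sum_i\hat c_i^{\,2}s(x_i,t).$$
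The budgets do not depend on $t$. The integral of this bound is therefore at most $8\hat\Psi+8/m^2$.
\\[0.2cm]
\emph{Step 5: kept blocks for which $\Omega_t$ fails.} From $\hat c_i\le3m$ and $\lambda\ge1/m$ we get
$$\delta(t)\le2\|g(t)\|^2+\frac{18m^3}{n}\sum_{i\in J}\|y_i(t)\|^2 .$$
By~\eqref{cond}, $\E[\one_{\Omega_t^c}\|y_i(t)\|^2]\le m^{-4}\E s(X,t)$. These blocks contribute at most $38/m$ to the risk.
\\[0.2cm]
\emph{Step 6: dropped blocks.} Here $\delta(t)=u(t)$, where $u(t)=\|T_t^{1/2}h(t)\|^2$. We compare $u$ with the pilot energy $e$ through the vector $v(t)=\frac1n\sum_i\bar B_{x_i',t}y_i'(t)$. Since $\|v(t)\|^2\le\tau^2e(t)$,
$$u(t)\le3m^2e(t)+2\|v(t)-T_t^{1/2}h(t)\|^2 .$$
A bias-variance decomposition and~\eqref{bias0} now give
$$\E\big(u(t)-3m^2e(t)\big)_+\lesssim\ep^2\|g(t)\|^2+\frac1n\E\big[w(X)^2s(X,t)\big].$$
The integral of the right-hand side is $\lesssim\ep^2$. On a dropped block $m(\gamma_t(\hat c)-\hat\beta)_+\ge1$, so the integral of $3m^2e$ over these blocks is at most $3\hat\Psi$.

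Steps 4 to 6 show that the risk is $\lesssim\E\hat\Psi+\ep^2$, and~\eqref{value} completes the proof.
\epf

\section{Kernels with No Instance Optimal Algorithm}\label{sec:low}

In this section $r=0$. Under Hypothesis~\ref{H1}, the stochastic gradients of $\|y-A_xh\|^2$ have second moment at most $20$ on the unit ball of $\F$. Averaged projected stochastic gradient descent thus has risk at most $\sqrt{20/m}$~\cite{NJLS}, and
\begin{equation}\label{sgd}
\Pi_{m,N}(K)\le\sqrt{20m}.
\end{equation}
We show that this bound cannot be improved. Let $\y=\F=\R^d$, or $\ell^2$ if $d=\infty$, and let $\x$ be the set of compact contractions of $\y$. Define
$$A_x=x,\qquad K_d(x,x')=xx'^*.$$
This is the noncommutative version of the multiplication kernel.

\begin{theorem}\label{thm:low}
Let $N\ge m$, let $q$ be an integer with $2\le q\le\sqrt m$, and let $q^{27q^2N/m}\le d\le\infty$. For the kernel $K_d$ and every $(m,N)$-algorithm, there are a design $\mu$ and $P\in\mathcal P_0(\mu)$ such that
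$$R_m(\mu)\le\frac{18}{m}\qquad\text{and}\qquad\mathcal E(\hat f,P)\ge\frac{q}{20m}.$$
In particular, $\Pi_{m,N}(K_\infty)\asymp\sqrt m$ for all finite $N\ge m\ge4$.
\end{theorem}

The inputs will be random coordinate masks, as in~\cite{SSSS}, but restricted to polynomials of low degree. A learner that knows the design can extrapolate from the observed part of a polynomial to the rest. The sample, however, is preserved by symmetries that destroy this extrapolation.

\medskip
\bpf
\emph{Step 1: the designs.} Set
$$\theta=q^2/m,\qquad z=N\theta\ge q^2,\qquad k=\lceil4z\rceil+1,\qquad D=2q^2k.$$
Let $\omega\in\{0,1\}^D$ have independent coordinates of mean $1/q$, and let $v_0,\dots,v_D$ be an orthonormal basis of $\R^{D+1}$. Let $V_k$ be the space of $\R^{D+1}$-valued multilinear polynomials in $\omega$ of degree at most $k$, with the $L^2$ norm. As $k+1\le5z$ and $z\ge4$,
$$\dim V_{k+1}\le(D+1)(2eq^2)^{k+1}\le10z^2q^{25z}\le q^{27z}\le d .$$
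We identify $V_{k+1}$ with a subspace of $\y$. For $1\le j\le D$, let $a_j$ be the orthogonal projection of $\y$ onto $V_k$ followed by multiplication by $\omega_j$, and let $a_0=0$. These are distinct contractions. Let $J=0$ with probability $1-\theta$, and let $J$ be uniform on $\{1,\dots,D\}$ otherwise. For an orthogonal map $O$ of $V_{k+1}$, extended to $\y$ by the identity, let $\mu_O$ be the law of $Oa_JO^*$.
\\[0.2cm]
\emph{Step 2: each design is easy when it is known.} We may take $O=\Id$ and $h\in V_k$. Write $u^{(j)}$ for the polynomial $u$ with $\omega_j$ set to $1$, and $\partial_ju$ for the coefficient of $\omega_j$ in $u$. Expansion in the orthogonal monomials $\prod_{j\in S}(\omega_j-1/q)$ gives $\sum_j\frac1q(1-\frac1q)\|\partial_ju\|^2\le k\|u\|^2$ for $u\in V_k$. Since $u^{(j)}-u=(1-\omega_j)\partial_ju$,
\begin{equation}\label{infl}
\frac1D\sum_{j=1}^D\|u^{(j)}-u\|^2\le\frac{qk}{D}\|u\|^2\le\frac14\|u\|^2\qquad(u\in V_k).
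\end{equation}
Hence $Qu=\frac1D\sum_ju^{(j)}$ is invertible on $V_k$, with $\|Q^{-1}\|\le2$. Moreover
\begin{equation}\label{lossbd}
\E\|a_Ju\|^2=\frac{\theta}{qD}\sum_j\|u^{(j)}\|^2\le\frac{9\theta}{4q}\|u\|^2\qquad(u\in V_k).
\end{equation}
Let $H_j$ project onto $V_{k+1}$, set $\omega_j=1$, and then project onto $V_k$. Then $\|H_j\|^2\le q$, and $H_ja_ju=u^{(j)}$ on $V_k$. With $x_i=a_{J_i}$, the estimator
$$\hat h=\frac1{m\theta}\sum_{i\le m,\ J_i\ne0}Q^{-1}H_{J_i}y_i$$
is unbiased, and $\E\|\hat h-h\|^2\le8q/(m\theta)$. By~\eqref{lossbd}, $R_m(\mu_O)\le18/m$.
\\[0.2cm]
\emph{Step 3: a symmetry of the sample.} Draw $O$ from the Haar measure. For $0\le i\le N$, draw independent copies $J_i$ of $J$ and independent uniform signs $\xi_i$. Put
$$x_i=Oa_{J_i}O^*,\qquad y_i=O\eta_i,\qquad \eta_i(\omega)=\omega_{J_i}\big(v_0+\sqrt q\,\xi_iv_{J_i}\big),$$
with $\eta_i=0$ if $J_i=0$. Given $O$, these examples are i.i.d.\ from a law in $\mathcal P_0(\mu_O)$. Indeed, the target is $h=Ov_0$, where $v_0$ is viewed as a constant polynomial, and the noise is centered with norm at most $1$. The algorithm sees $x_1,\dots,x_N$ and $y_1,\dots,y_m$, and it is tested at $x_0$.

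Let $\Omega$ be the event that at most $k$ of $J_0,\dots,J_N$ are nonzero and that the nonzero terms of $J_0,\dots,J_m$ are distinct. Fix $(J_i,\xi_i)_i$ in $\Omega$, and let $S=\{J_0,\dots,J_N\}\setminus\{0\}$. The space $W$ of all $\R^{D+1}$-valued functions of $(\omega_j)_{j\in S}$ is contained in $V_k$. For $j\in S$, both $W$ and $W^\perp$ are invariant under $a_j$, which acts on $W$ as multiplication by $\omega_j$.

Let $E(\omega)=\operatorname{span}\{\eta_1(\omega),\dots,\eta_m(\omega)\}\subset\R^{D+1}$. It depends only on $(\omega_j)_{j\in S}$. Define $\Gamma$ on $W$ by reflecting each value $u(\omega)$ through $E(\omega)$, and let $\Gamma$ be the identity on $W^\perp$. Then $\Gamma$ is orthogonal, commutes with $a_{J_0},\dots,a_{J_N}$, and fixes $\eta_1,\dots,\eta_m$.

Thus $O$ and $O\Gamma$ have the same law, and they produce the same data and the same test input. The correct predictions are $Oa_{J_0}v_0$ and $O\Gamma a_{J_0}v_0$. If $J_0\ne0$, the conditional expected loss of any algorithm is therefore at least
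\begin{equation}\label{two}
\frac14\|a_{J_0}v_0-\Gamma a_{J_0}v_0\|^2=\E_\omega\big[\omega_{J_0}\operatorname{dist}(v_0,E(\omega))^2\big].
\end{equation}
\emph{Step 4: the distance is of order one.} Let $\kappa$ be the number of $i\in\{1,\dots,m\}$ with $J_i\notin\{0,J_0\}$ and $\omega_{J_i}=1$. On $\Omega$,
$$\operatorname{dist}(v_0,E(\omega))^2=\min_{\alpha\in\R^\kappa}\Big\{\Big(1-\sum_i\alpha_i\Big)^2+q\sum_i\alpha_i^2\Big\}=\frac{q}{q+\kappa}.$$
Treat $\omega$ as an independent random variable. Condition on $J_0\ne0$ and $\omega_{J_0}=1$, an event of probability $\theta/q=q/m$. Then $\E\kappa\le q$, so $\kappa>4q$ has probability at most $1/4$. The probability that more than $k-1$ of $J_1,\dots,J_N$ are nonzero is at most $z/(k-1)\le1/4$. A repeated nonzero value among $J_0,\dots,J_m$ has probability at most $(q^2+q^4/2)/D\le1/4$. Hence, with conditional probability at least $1/4$, the event $\Omega$ holds and the squared distance is at least $1/5$.

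By~\eqref{two}, the risk averaged over $O$ is at least $q/(20m)$, so this bound holds for some $O$. The last assertion follows by taking $q=\lfloor\sqrt m\rfloor$ and using~\eqref{sgd}.
\epf

Together, the two theorems determine how many inputs replace knowledge of the design.

\begin{corollary}\label{cor}
Let $d\ge m\ge4$ and $N\ge m$, and put $\chi=m\ln d/N$. Let $\Pi$ be the supremum of $\Pi_{m,N}(K)$ over the kernels with $\y=\R^d$ that satisfy Hypothesis~\ref{H1}. Then
$$\Pi\lesssim\min\{\sqrt m,\,1+\chi\},\qquad\text{and}\qquad\Pi\gtrsim\min\big\{\sqrt m,\sqrt{\chi/\ln\chi}\big\}\quad\text{if }\chi\ge75 .$$
Consequently, as $m\to\infty$, $\Pi$ stays bounded if and only if $N=\Omega(m\ln d)$.
\end{corollary}
\bpf
Hypothesis~\ref{H2} holds with one block, so the upper bound follows from Theorem~\ref{thm:up} and~\eqref{sgd}. For the lower bound, apply Theorem~\ref{thm:low} with the largest integer $q\le\sqrt m$ such that $27q^2\ln q\le\chi$.
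\epf

We next show that a block structure is necessary if kernels are classified by the operators they use to couple the tasks. Let $\M$ be a von Neumann algebra on a separable complex Hilbert space $\y$, which we regard as a real space. An \emph{$\M$-kernel} is a kernel that satisfies Hypothesis~\ref{H1} and has the form
$$K(x,x')=\sum_{j\ge1}a_j(x)a_j(x')^*,\qquad a_j:\x\to\M\text{ weakly measurable},$$
on any Polish space $\x$. Here $\F=\ell^2(\y)$ and $A_x(h_j)_j=\sum_ja_j(x)h_j$. Let $\Pi_{m,N}(\M)$ be the supremum of $\Pi_{m,N}(K)$ over the $\M$-kernels.

\begin{theorem}\label{thm:dich}
If $\M$ is a finite direct sum of matrix algebras over commutative von Neumann algebras, then $\Pi_{m,N}(\M)\le C_\M(1+m\ln m/N)$ for all $N\ge m\ge2$. For every other $\M$, we have $\Pi_{m,N}(\M)\asymp\sqrt m$ for all finite $N\ge m\ge4$.
\end{theorem}
\bpf
In the first case, let $d$ be the largest matrix size. By the spectral theorem, $\y$ is a finite direct sum of spaces $L^2(\nu_k;\C^k)$ with $k\le d$, on which the elements of $\M$ act as multiplication by matrix-valued functions. The functions $a_j(x)(t)$ have jointly measurable versions, which we set to zero at the points $(x,t)$ where the row $(a_j(x)(t))_j$ has norm above $1$. For each $x$, this affects only a null set of $t$. Padding the outputs with zeros changes no minimax risk. Hypothesis~\ref{H2} then holds with $\y_0=\C^d$ and trace bound $2d$, and Theorem~\ref{thm:up} applies.

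Otherwise, for every $d$, the type decomposition~\cite[Chapter~V]{Tak} gives a summand of $\M$ of type II, type III, or type I$_k$ with $d\le k\le\infty$. Thus $\M$ contains $d$ nonzero, orthogonal and equivalent projections. It follows that $\y$ has a subspace $\R^d\otimes\y'$, with $\y'\ne0$, such that $x\otimes\Id$, extended by zero, lies in $\M$ for every real $d\times d$ matrix $x$. So $K_d\otimes\Id$ is an $\M$-kernel. Step~2 of the proof of Theorem~\ref{thm:low} is unchanged when all operators are tensored with the identity. Steps~3 and~4 apply to targets and labels in $\R^d\otimes y'$, for a unit vector $y'\in\y'$. Take $q=\lfloor\sqrt m\rfloor$ and $d$ large, and use~\eqref{sgd}.
\epf

\section{Discussion and Examples}\label{sec:ex}

The benchmark $R_m(\mu)$ is an infimum over all estimators. Theorem~\ref{thm:up} therefore matches, up to $\ln(dm)$ and the term $1/m$, every bound on the expected risk over $\mathcal P_r(\mu)$ that can be proved for any method. We now check that Hypothesis~\ref{H2} covers the usual kernels, normalized as in Hypothesis~\ref{H1}.

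\begin{example}
Trace-class kernels. If $\tr K(x,x)\le d$, take a single block. This is the setting of~\cite{CDV}, and it includes all kernels with $d$ tasks.
\end{example}

\begin{example}
Separable kernels and their commuting sums. Let $K=\sum_jk_jM_j$ be a finite sum, where the $k_j$ are bounded scalar kernels and the $M_j$ are commuting positive operators. By the spectral theorem, the $M_j$ are multiplications by functions $M_j(t)$ on some $L^2(\nu)$. Block $t$ carries the scalar kernel $\sum_jM_j(t)k_j$, so $d=1$. This includes Examples~1, 2 and~4 of~\cite{AK} and the kernels of~\cite{Li,Meunier}.
\end{example}

\begin{example}\label{ex:mult}
The non separable multiplication kernel, which is Example~3 of~\cite{AK}. Let $\y=\F=L^2[0,1]$, $\x=\{x\in\y:|x|\le1\}$ and $A_xh=xh$. Then $A_{x,t}=x(t)$ and $d=1$. For $r=0$ the program~\eqref{psi} is explicit, since
$$\gamma_t(c)=\Big(\Big(\lambda+\frac1\ell\sum_ix_i(t)^2\Big)^{1/2}-\frac1\ell\sum_ic_i|x_i(t)|\Big)_+ .$$
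\end{example}

On this last kernel, the algorithm of Section~\ref{sec:up} improves on ridge regression by a power of $m$.

\begin{proposition}
For the kernel of Example~\ref{ex:mult}, $r=0$ and $N=m\ge4$, there are a design $\mu$ and $P\in\mathcal P_0(\mu)$ with the following properties. The algorithm of Section~\ref{sec:up} has risk $\lesssim\ln m/m$ on all of $\mathcal P_0(\mu)$. Ridge regression has risk $\gtrsim m^{-1/2}$ under $P$, for any regularization parameter $\alpha>0$, even one that depends on the inputs.
\end{proposition}
\bpf
Let $q=\lfloor\sqrt m\rfloor$ and cut $[0,1]$ into $q$ equal intervals $I_j$. Let $X$ be the constant $q^{-1/2}$ with probability $1/2$, and $\one_{I_j}$ with probability $1/(2q)$ for each $j$. Then $T=\Id/q$. The sum of the labels at constant inputs, multiplied by $2\sqrt q/m$, is an unbiased estimator of $h$ with variance at most $4q/m$. Hence $R_m(\mu)\le4/m$, and Theorem~\ref{thm:up} gives the first claim.

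Let $h=1$. Put no noise at constant inputs, and noise $\pm\sqrt q\,\one_{I_j}$ with a uniform sign at the input $\one_{I_j}$. Let $n_0$ and $n_j$ count these inputs, and let $s_j=n_0/q+n_j$. On $I_j$, the ridge estimate equals $(s_j+\sqrt q\,\Xi_j)/(s_j+m\alpha)$, where $\Xi_j$ is a sum of $n_j$ independent signs. Given the inputs, and for $n_j\ge1$, its mean squared error is
$$\frac{(m\alpha)^2+qn_j}{(s_j+m\alpha)^2}\ge\frac{qn_j}{qn_j+s_j^2},$$
by the Cauchy-Schwarz inequality. The count $n_j$ is binomial with mean $m/(2q)\ge1$. By the Paley-Zygmund and Markov inequalities, $m/(4q)\le n_j\le8m/q$ with probability at least $1/16$. In that case $qn_j\ge m/4$ and $s_j\le18\sqrt m$, so the ratio is bounded below by a constant. As $T=\Id/q$, the risk is $\gtrsim1/q$.
\epf

\section{Conclusion}\label{sec:con}

The question of optimal rates raised in~\cite{AK} has two answers when optimality is required on every design. For kernels made of trace-class blocks, including all the examples that motivated the question, one algorithm attains the minimax risk up to a logarithm. Under a bound on the operator norm alone, no algorithm comes uniformly within a factor $o(\sqrt m)$ of it.

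Some questions remain. For $d\ge m$ tasks and no unlabeled data, we have only placed the price between $\sqrt{\ln d/\ln\ln d}$ and $\ln d$, both capped at $\sqrt m$. We do not know whether the factor $\ln m$ is needed for commuting kernels. Finally, our results concern the square loss with $r$ known, and the other losses of~\cite{AK} are not treated.

\begin{thebibliography}{99}

\bibitem{AK} Audiffren, J., Kadri, H.: Stability of multi-task kernel regression algorithms. In: ACML (2013)

\bibitem{BLP} Ben-David, S., Lu, T., P\'al, D.: Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In: COLT (2008)

\bibitem{BE} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2, 499--526 (2002)

\bibitem{CDV} Caponnetto, A., De Vito, E.: Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 331--368 (2007)

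\bibitem{DSS} Darnst\"adt, M., Simon, H.U., Sz\"or\'enyi, B.: Unlabeled data does provably help. In: STACS (2013)

\bibitem{GL} Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. Bernoulli 1, 59--79 (1995)

\bibitem{GPS} Golovnev, A., P\'al, D., Sz\"or\'enyi, B.: The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515 (2019)

\bibitem{HKZ} Hsu, D., Kakade, S.M., Zhang, T.: Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672 (2011)

\bibitem{JN} Juditsky, A., Nemirovski, A.: Near-optimality of linear recovery from indirect observations. arXiv:1704.00835 (2017)

\bibitem{Li} Li, Z., Meunier, D., Mollenhauer, M., Gretton, A.: Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. arXiv:2312.07186 (2023)

\bibitem{Meunier} Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A., Li, Z.: Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778 (2024)

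\bibitem{MP} Micchelli, C.A., Pontil, M.: On learning vector-valued functions. Neural Comput. 17, 177--204 (2005)

\bibitem{MMS} Mollenhauer, M., M\"ucke, N., Sullivan, T.J.: Learning linear operators: infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875 (2022)

\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 1574--1609 (2009)

\bibitem{PM} Park, J., Muandet, K.: Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973 (2020)

\bibitem{PWX} Pathak, R., Wainwright, M.J., Xiao, L.: Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. arXiv:2303.12613 (2023)

\bibitem{Pisier} Pisier, G.: Martingales in Banach Spaces. Cambridge University Press (2016)

\bibitem{SSSS} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11, 2635--2670 (2010)

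\bibitem{Tak} Takesaki, M.: Theory of Operator Algebras I. Springer (1979)

\bibitem{YS} Yang, J.-Q., Shi, L.: A kernel-based stochastic approximation framework for nonlinear operator learning. arXiv:2509.11070 (2025)

\end{thebibliography}

\end{document}
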